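# A Constant-Factor Policy for Repeated Network Revenue Management with Exponentially Smoothed Budgets

Claude

*Autonomous unpublished manuscript*

In the repeated network revenue management model of Calmon, Ciocan and Romero, a platform allocates the same supply in each period to customers whose budgets respond to past service. The known guarantee, $1-\gamma$ for the myopic policy, vanishes as the dispersion $\gamma$ in customers' bang-per-buck approaches one. We remove this dependence for exponential smoothing, the standard model of customer memory. When smoothing weights and initial budgets are positive and the data are known, an efficient randomized policy earns an absolute constant fraction of the optimal revenue in expectation. The constant is small, but it is independent of the valuations, the weights, the size of the market and the finite horizon. Unless P = NP, no efficient deterministic policy guarantees a constant above $7/8$ in this setting. For the general budget updates of the original model, we prove that improving on $1-\gamma$ by any constant is NP-hard for every fixed rational $\gamma\in(0,1]$.

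*Key words:* network revenue management, customer goodwill, approximation algorithms.

## 1. Introduction

An advertising platform that serves a customer poorly today will see less of that customer's budget tomorrow. Calmon et al. (2021) capture this effect in the *repeated network revenue management* (RNRM) problem. In each period, every customer compares her allocation with the best one she could have afforded, and revises her budget accordingly.

**What is known.** Suppose that the bang-per-buck ratios of each customer's products agree within a factor $1-\gamma$. Under regularity conditions on the budget updates, Calmon et al. prove that the myopic policy earns a $1-\gamma$ fraction of the optimum. Two gaps remain:

- The bound says little when some products are much better deals than others. On such instances they show that myopic and fixed look-ahead policies can earn a vanishing fraction of the optimum, even under exponential smoothing.
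- Their negative results concern particular policies. They do not say whether another efficient policy could do better.

We therefore ask *whether a platform can efficiently secure a constant share of the optimal revenue when nothing is assumed about bang-per-buck.* The answer depends on how customers remember.

### 1.1. Main Contributions

**An absolute constant under exponential smoothing.** Theorem 1 gives a randomized constant-factor policy for arbitrary valuations, arbitrary horizons, and heterogeneous positive smoothing weights and initial budgets. To our knowledge, no guarantee independent of the instance was known.

**Four service patterns suffice.** The policy solves a linear relaxation and assigns each customer to one of four patterns. It spends down a decaying budget, holds spending steady, tracks a fading budget, or alternates between lowering and abruptly raising the budget.

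**The computational threshold for general updates.** Theorem 2 shows that, under the assumptions of Calmon et al. alone, it is NP-hard to beat $1-\gamma$ by any constant. In that generality, no efficient use of customer data improves on the myopic policy's worst case. Proposition 6 rules out an approximation scheme even under exponential smoothing, unless P = NP.

**Scope.** Our policy uses the valuations and smoothing weights, and it relies on time-invariant supply. We have not optimized the constant, which is far too small to be a useful numerical bound.

## 2. Literature Review

**Customer memory in operations.** Exponentially smoothed goodwill appears in Gaur and Park (2007), Adelman and Mersereau (2013), and Aflaki and Popescu (2014). Baek et al. (2025) characterize optimal promotion cycles for one customer with finite memory. The closest work is Calmon et al. (2021). Their Example 2 introduces the idea of depleting a budget so that it can be raised cheaply, which underlies our fourth pattern.

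**Relaxation and rounding.** Our linear program is a discretized form of the usual relaxation of a weakly coupled dynamic program (Adelman and Mersereau 2008). General rounding methods for such programs lose factors that grow with the number of constraints (Raghavan and Thompson 1987, Bamas et al. 2025). Avoiding this loss is our main task.

We borrow four further ideas. Proposition 2 is a contention resolution scheme in the spirit of Chekuri et al. (2014). Random delays come from packet routing (Leighton et al. 1994). The statistic $B_t$ below is the threshold familiar from prophet inequalities (Samuel-Cahn 1984). Using cliques as packing constraints in a hardness proof is due to Chekuri and Khanna (2004).

## 3. Model

There are $m$ customers, $n$ divisible products and $T$ periods. The supply $s\in\mathbb R^n_{>0}$ is renewed in each period. Vector inequalities are componentwise.

**Spend and utility.** Customer $j$ has prices and valuations $0\le p_{ij}\le v_{ij}$. We drop the index $j$ when discussing one customer. A bundle $x\ge0$ has spend $r(x)=\sum_i p_ix_i$ and utility $u(x)=\sum_i(v_i-p_i)x_i$. Her benchmark at budget $b$ is
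$$U^*(b)=\max\{u(x):0\le x\le s,\ r(x)\le b\}.$$
We assume $U^*(b)>0$ for $b>0$, so that the service quality $q=u(x)/U^*(b)$ is defined.

**Control and dynamics.** In each period the platform chooses bundles whose sum is at most $s$ and whose spends are within the customers' budgets. A budget $b\in[0,1]$ then becomes $\phi_j(b,q)$. Revenue is total spend. We write $J^\pi$ for the revenue of policy $\pi$ and $J^*$ for the optimum.

**Assumption 1.** *For every customer, $\phi_j(b,q)=\alpha_jb+(1-\alpha_j)q$ with $\alpha_j\in(0,1]$, and the initial budget $b_{j,1}$ is positive.*

Put $\beta=1-\alpha$ and define the *gain* $\Gamma(x,b)=\beta u(x)/U^*(b)$. The next budget is $\alpha b+\Gamma(x,b)$. Budgets never fall below the *floor* $f_t=\alpha^{t-1}b_1$. The gain is linear in $x$ and nonincreasing in $b$. Since $U^*$ is concave and nonnegative,
$$\Gamma(\psi x,\psi b)\le\Gamma(x,b)\qquad(0<\psi\le1).\tag{1}$$

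### 3.1. Model Discussion

Two features obstruct the usual rounding arguments.

1. A larger budget raises the benchmark, so it can make a customer more expensive to satisfy. Budgets must be controlled from above as well as from below.
2. A shortfall reduces what a customer can afford next, and so it can persist. One congested period may damage her entire trajectory.

## 4. A Constant-Factor Guarantee

**Theorem 1.** *There are an absolute constant $c_0>0$ and a randomized policy $\pi$ such that, on every instance satisfying Assumption 1, $\pi$ is feasible with probability one and*
$$\mathbb E[J^\pi]\ge c_0J^*.$$
*The policy is planned in time polynomial in $T$ and the input length. In each period it performs polynomially many arithmetic operations on the observed budgets.*

We derive the theorem from five propositions, proved in the e-companion. The symbols $\lesssim$ and $O(1)$ hide absolute constants. Realized budgets are denoted $z_t$, and $k_t=T-t+1$ is the number of remaining periods.

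### 4.1. A Linear Relaxation

**Definition 1.** *A plan for a customer is a sequence of budgets $b_1,\dots,b_{T+1}$, starting from her initial budget, and bundles $x_1,\dots,x_T$ such that*
$$0\le x_t\le s,\qquad r(x_t)\le b_t,\qquad 0\le g_t:=b_{t+1}-\alpha b_t\le\Gamma(x_t,b_t).$$

A plan may discard gain, although a policy cannot. For a random plan, write $\bar x_t=\mathbb Ex_t$, $\rho_t=r(\bar x_t)$ and $V=\sum_t\rho_t$. Let $X(k)=\sum_{t:k_t\le k}\bar x_t$ be the expected allocation in the last $k$ periods.

**Proposition 1.** *One can compute in polynomial time a random plan for each customer, with polynomial support, such that $\sum_j\bar x_{j,t}\le s$ for all $t$ and $\sum_jV_j\ge J^*/e$.*

### 4.2. Sharing the Supply

On behalf of each customer, the policy claims supply in two ways. A *share* is a deterministic bundle $d_t$ for period $t$. A *request* $(I,y)$ asks for a bundle $0\le y\le s$ throughout an interval $I$ of periods. Each customer has a random list of requests, drawn in advance and independently of the other customers' lists. Her *load* in period $t$ is $d_t$ plus the expected sum of her requests covering $t$.

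**Proposition 2.** *Suppose that total load is at most $Ks$ in every period. Each request $(I,y)$ can be assigned a yield $\lambda\in(0,1]$ and a bundle $y'$ with $r(y')=\lambda r(y)$ and $u(y')=\lambda u(y)$, such that:*

*(i) The yield depends only on $(I,y)$ and the other customers' lists. For fixed $(I,y)$, $\mathbb E[1/\lambda]\lesssim(1+K)^2$.*

*(ii) Supply is respected if, in each period $t$, each customer receives at most $d_t/(2K)$ plus a fraction of $y'$ for one request covering $t$.*

For $\psi\le\lambda$, *serving $\psi y$* means allocating $(\psi/\lambda)y'$, which has the same spend and utility as $\psi y$.

A *strategy* for a customer consists of shares, requests and a rule for serving her within her budget and the limits in (ii). It is *light* if her load in every period $t$ is
$$\lesssim\ \bar x_t+X(2k_t)/k_t.\tag{2}$$
Since $\sum_jX_j(k)\le ks$, light strategies satisfy the hypothesis of Proposition 2 with an absolute constant $K$. None of our shares or requests depends on $K$, so this is not circular. We fix
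$$a=2^{-12},\qquad\delta=2^{-13},\qquad\bar\theta=\min\{1/(2K),\,a^2/16\}.$$

### 4.3. Reaching the Planned Budget

For a random plan, define
$$B_t=\max_S\frac{\mathbb E[b_t\mathbf 1_S]}{1+\mathbb P(S)},$$
where $S$ ranges over events. Then $\rho_t\le\mathbb Eb_t\le2B_t$ and $B_{t+1}\ge\alpha B_t$. The next result shows that a constant fraction of $B_t$ can be reached at any one chosen date, however distant.

**Proposition 3 (Launch).** *Fix $t^\circ\le T+1$ and a ceiling $c\in[f_{t^\circ},\infty]$. There is a strategy, active only before $t^\circ$ and with load at most $3\bar x_t$, for which*
$$\min\{c,\theta B_{t^\circ}\}\le z_{t^\circ}\le c.$$
*Here $\theta\in(0,\bar\theta]$ is random, does not depend on $c$, and satisfies $\mathbb E[1/\theta]\lesssim1$.*

### 4.4. Four Service Patterns

Fix a customer with $V>0$. Call period $t$ *early* if $f_tk_t>\delta V$ and *late* otherwise. The early periods precede the late ones. One of these two intervals carries at least $V/2$ of planned revenue, and we speak of the early or late case accordingly.

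Let $\bar t$ be the last period of that interval. Choose $t^*$ in it so that its parts up to $t^*$ and from $t^*$, both including $t^*$, each carry at least $V/4$. Set
$$R=k_{t^*},\qquad\ell_0=\delta V/R,\qquad\bar\ell=\begin{cases}f_{\bar t}&\text{in the early case,}\\ \ell_0&\text{in the late case.}\end{cases}$$
In both cases $\bar\ell\ge\ell_0$. Call a bundle $Y$ *self-financing* if
$$\Gamma(Y,\bar\ell)\ge\Big(\beta+\frac1{4R}\Big)r(Y).$$
Sums, nonnegative multiples and expectations of self-financing bundles are self-financing. Any other bundle satisfies $\Gamma(Y,\bar\ell)\le2r(Y)$.

**Definition 2.** *Each realization of the plan is divided as follows.*

*(i) An excursion is a maximal interval of $[t^*,\bar t]$ on which $b_t\ge\bar\ell$. Let $\sigma$ be its first period that is followed, anywhere within the excursion, by a budget of at least $4b_\sigma$. The periods before $\sigma$ form its fading part, and the rest its renewable part. If there is no such $\sigma$, the whole excursion is fading.*

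*(ii) The opening run is the fading part of the excursion that starts at $t^*$, if there is one.*

*(iii) Every other fading part is cut greedily into stretches. A stretch starting at $t$ has level $\ell=b_t/2$ and lasts while the budget is at least $\ell$. It is retained if $\ell\ge64\ell_0$.*

*(iv) A pulse is an excursion, starting at some $\tau+1>t^*$, that has a retained stretch. Its value $v$ is the revenue of its retained stretches. It is eligible if $k_\tau\ge8$ and every self-financing bundle bounded by the total allocation of those stretches has spend below $v/100$.*

On a stretch, $\ell\le b_t<8\ell$. Within an excursion, successive levels fall by a factor of more than two. In the early case $[t^*,\bar t]$ is a single excursion, so there are no pulses.

**Proposition 4.** *At least one of the following holds.*

- *(Coast) For some $t$, $\sum_{t'\ge t}\min\{\rho_{t'},\alpha^{t'-t}B_t\}\ge\delta V$.*
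- *(Hold) Some self-financing $Y\le2X(R)$ has $r(Y)\ge\delta V$.*
- *(Track) The opening run has expected revenue at least $V/16$.*
- *(Pulse) The eligible pulses have expected total value at least $V/16$.*

**Proposition 5.** *Given the first of these conditions that holds, one can construct a light strategy with expected revenue $\gtrsim V$.*

*Proof of Theorem 1.* Compute the plans of Proposition 1. Give each customer with $V_j>0$ the strategy of Proposition 5, using independent draws. Proposition 2 ensures feasibility. The expected revenue is $\gtrsim\sum_jV_j\ge J^*/e$.

Each $B_t$ is found by sorting, because the maximizing event is a threshold event (see EC.1). Eligibility and (Hold) are checked by linear programming. The remaining constructions are explicit and of polynomial size. □

## 5. Limits of Efficient Policies

Write $\phi^t(b,q)$ for the budget after $t$ periods of constant quality $q$. Calmon et al. (2021, Theorem 1) prove that the myopic policy earns at least $(1-\gamma)J^*$ under the following conditions.

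**Assumption 2.** *(i) Each $\phi_j$ is nondecreasing in both arguments, with $\phi_j(b,q)\ge\min\{b,q\}$ and $\phi_j^t(b,q)\ge q\,\phi_j^t(b,1)$ for all $b,q,t$.*

*(ii) For each $j$, the ratios $(v_{ij}-p_{ij})/p_{ij}$ over her desired products have minimum at least $1-\gamma$ times their maximum. Her other products have $v_{ij}=p_{ij}=0$.*

**Theorem 2.** *Fix a rational $\gamma\in(0,1]$ and $\eta>0$. Unless P = NP, no deterministic algorithm with running time polynomial in $T$ and the input length earns $(1-\gamma+\eta)J^*$ on all instances satisfying Assumption 2. This holds even with two products and with updates given as explicit step functions.*

Thus Theorem 1 cannot be extended to all updates in Assumption 2(i). Nor can its constant be brought close to one.

**Proposition 6.** *For every $\eta>0$, it is NP-hard to earn $(7/8+\eta)J^*$ under Assumption 1, even if $T=3$ and every $\alpha_j=1/2$.*

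## 6. Conclusions

For general budget updates, bang-per-buck dispersion determines exactly what an efficient policy can guarantee, unless P = NP. For exponential smoothing with positive weights and initial budgets, it costs only a constant factor. Two questions remain: the best constant, and whether a constant is possible under random supply.

---

# E-Companion

To *serve $y$ up to $c$* is to serve the largest fraction of $y$ that keeps the next budget at most $c$, or nothing if $\alpha z_t>c$. Then
$$\min\{c,\ \alpha z_t+\Gamma(y,z_t)\}\le z_{t+1}\le\max\{c,\ \alpha z_t\}.$$
We use $\mathbb E\theta\ge1/\mathbb E[1/\theta]$ without comment. By Proposition 2(i), the bound on $\mathbb E[1/\lambda]$ holds conditionally on all of the customer's own draws.

## EC.1. Proofs of Propositions 1–3

*Proof of Proposition 1.* For each customer, build a layered graph. Layer $t\le T+1$ consists of the budgets $f_t(1+1/T)^i\le1$ for integers $i\ge0$. It has polynomial size. Join $b$ in layer $t$ to $b'$ in layer $t+1$ if $b'\ge\alpha b$.

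Each arc carries a flow $\mu\ge0$ and a vector $w$ with
$$0\le w\le\mu s,\qquad r(w)\le\mu b,\qquad\Gamma(w,b)\ge\mu(b'-\alpha b).$$
Send one unit of flow from $b_1$ to the last layer. Require the vectors of each period, summed over arcs and customers, to be at most $s$. Maximize their total spend. This is a linear program. Decomposing its flows into paths, with bundle $w/\mu$ on each arc, gives the random plans.

To bound its value, take any feasible trajectory $(b_t,x_t)$. Set $\tilde b_1=b_1$ and $\tilde x_t=(\tilde b_t/b_t)x_t$. Let $\tilde b_{t+1}$ be $(\tilde b_t/b_t)b_{t+1}$ rounded down to layer $t+1$. That layer contains $\alpha\tilde b_t$, so
$$0\le\tilde b_{t+1}-\alpha\tilde b_t\le\Gamma(\tilde x_t,b_t)\le\Gamma(\tilde x_t,\tilde b_t).$$
The resulting paths are feasible, and $1\ge\tilde b_t/b_t\ge(1+1/T)^{-T}\ge1/e$. □

*Proof of Proposition 2.* Fix a request $(I,y)$ and a product $i$. For each other customer, add the amounts of product $i$ in her requests whose intervals meet $I$ and are at least as long. Divide by $s_i$ and cap the result at one. Let $\Lambda_i$ be one plus the sum of these terms.

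Every interval counted contains an endpoint of $I$. The terms are therefore independent variables in $[0,1]$ with total mean at most $2K$. Hence $\mathbb E\Lambda_i^2\le(1+2K)^2+2K$.

Put $e_i=y_i[r(y)(v_i-p_i)-u(y)p_i]$, so that $\sum_ie_i=0$. Consider four weight vectors on the products: $e_i^+$, $e_i^-$, $p_iy_i$ and $(v_i-p_i)y_i$. For each nonzero one, take the weighted average of $\Lambda_i^2$. Let $Q$ be one plus twice the sum of these averages.

Delete from $y$ the products with $\Lambda_i^2>Q$. By Markov's inequality, at least half of each weight survives. Now scale either the products with $e_i>0$ or those with $e_i<0$, by a factor in $[1/2,1]$, so that the surviving weights $e^+$ and $e^-$ agree. The resulting bundle $\hat y$ satisfies $(r(\hat y),u(\hat y))=\kappa\,(r(y),u(y))$ for some $\kappa\in[1/4,1]$. Set $y'=\hat y/(4Q)$ and $\lambda=\kappa/(4Q)$. This proves (i), and $y'_i\le y_i/(4\Lambda_i^2)$.

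For (ii), fix a period and a product $i$. Order the requests in use by nonincreasing length. Let $w_l\in[0,1]$ be the value of $y_i/s_i$ for the $l$-th, and let $A_l=1+w_1+\dots+w_{l-1}$. That request has $\Lambda_i\ge A_l$, and $A_{l+1}\le2A_l$. The fraction of $s_i$ used by requests is thus at most
$$\sum_l\frac{w_l}{4A_l^2}\le\frac12\sum_l\Big(\frac1{A_l}-\frac1{A_{l+1}}\Big)\le\frac12.$$
Shares use at most the other half. □

*Proof of Proposition 3.* The definition of $B_{t+1}$ says that $\max_S\mathbb E[(b_{t+1}-B_{t+1})\mathbf 1_S]=B_{t+1}$. Its maximum is therefore attained at $S=\{b_{t+1}>B_{t+1}\}$. Write $\tilde{\mathbb E}[\cdot]=\mathbb E[\,\cdot\,\mathbf 1_S]/(1+\mathbb P(S))$ for this event. Then
$$\tilde{\mathbb E}b_t\le B_t,\qquad B_{t+1}=\tilde{\mathbb E}b_{t+1}\le\alpha B_t+\tilde{\mathbb E}g_t.\tag{EC.1}$$
Let $F=\{b_t<B_t/4\}$ and $\pi_t=\tilde{\mathbb E}[g_t\mathbf 1_F]/B_{t+1}\in[0,1]$.

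Set $\theta_1=\bar\theta$ and take shares $\bar x_t$. Independently for each $t<t^\circ$, and in advance, choose a sampling step with probability $\min\{1,2\pi_t\}$ and an averaging step otherwise. Each step specifies a number $e_t\ge f_t$, a factor $\theta_{t+1}$ and a bundle with the following property. Whenever $\min\{e_t,\theta_tB_t\}\le z_t\le e_t$, the bundle is affordable and gives $z_{t+1}\ge\theta_{t+1}B_{t+1}$.

*Averaging step.* Let $y=\tilde{\mathbb E}[x_t\mathbf 1_{F^c}]$ and $e_t=\max\{B_t/4,f_t\}$. On $F^c$ we have $b_t\ge e_t$. Thus (EC.1) gives $r(y)\le B_t$ and $\alpha B_t+\Gamma(y,e_t)\ge(1-\pi_t)B_{t+1}$. Also $\theta_tB_t\le e_t$. The bundle $\theta_ty$ has the property, with $\theta_{t+1}=(1-\pi_t)\theta_t$.

*Sampling step.* Draw a plan from $S\cap F$, with probabilities reweighted in proportion to $g_t$. Request $y=(B_{t+1}/b_{t+1})x_t$ for period $t$, and let $\lambda$ be its yield. Set
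$$e_t=b_t,\qquad\theta_{t+1}=\min\{\bar\theta,4\theta_t,\lambda\}.$$
Since $B_t>4b_t$, we have $\theta_{t+1}b_t\le z_t\le b_t$. The bundle $\theta_{t+1}y$ is affordable and gives
$$z_{t+1}\ge\theta_{t+1}\frac{B_{t+1}}{b_{t+1}}(\alpha b_t+g_t)=\theta_{t+1}B_{t+1}.$$
The expected request is at most $2\tilde{\mathbb E}[(g_t/b_{t+1})x_t]\le2\bar x_t$.

*Ceilings.* Put $c_{t^\circ}=c$ and $c_t=\min\{e_t,c_{t+1}/\alpha\}$, so that $c_t\ge f_t$. We maintain
$$\min\{c_t,\theta_tB_t\}\le z_t\le c_t,\tag{EC.2}$$
which holds at $t=1$. If $z_t=c_{t+1}/\alpha$, serve nothing. Otherwise (EC.2) gives $z_t\ge\min\{e_t,\theta_tB_t\}$, and we serve the step's bundle up to $c_{t+1}$. Either action preserves (EC.2).

*Losses do not accumulate.* Let $m_t=\mathbb E[1/\theta_t]$, and let the constant $C$ bound $1/\bar\theta+\mathbb E[1/\lambda]$. The draw for period $t$ is independent of $\theta_t$. If $\pi_t<1/2$, then
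$$m_{t+1}\le\frac{1-2\pi_t}{1-\pi_t}m_t+2\pi_t\Big(\frac{m_t}4+C\Big)\le\Big(1-\frac{\pi_t}2\Big)m_t+2\pi_tC.$$
Otherwise $m_{t+1}\le m_t/4+C$. By induction, $m_t\le4C$ for all $t$. Take $\theta=\theta_{t^\circ}$. □

## EC.2. Proof of Proposition 4

Suppose that (Coast) and (Hold) fail. The first failure gives $\rho_t\le2\delta V$ for every $t$.

Consider a renewable part $[\sigma,e]$, and let $t'$ maximize $b_t$ on it. Put $Y=\sum_{t=\sigma}^ex_t+\sum_{t=\sigma}^{t'-1}x_t$, so that $r(Y)\le2Rb_{t'}$. In each of these periods,
$$\Gamma(x_t,\bar\ell)\ge g_t\ge\beta r(x_t)+b_{t+1}-b_t.$$
Telescoping and using $b_{t'}\ge4b_\sigma$, we obtain
$$\Gamma(Y,\bar\ell)\ge\beta r(Y)+b_{t'}-2b_\sigma\ge\beta r(Y)+b_{t'}/2.$$
So $Y$ is self-financing. The expected sum of these bundles is at most $2X(R)$. Since (Hold) fails, renewable parts carry at most $\delta V$.

For the same reason, pulses that violate the self-financing condition of eligibility have expected value at most $100\delta V$. Pulses with $k_\tau<8$ lie in the last six periods and carry at most $12\delta V$. Periods outside excursions, or in stretches that are not retained, have $b_t<512\ell_0$ and carry at most $512\delta V$.

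These losses total $625\delta V<V/8$, whereas $[t^*,\bar t]$ carries at least $V/4$. The remainder belongs to opening runs and eligible pulses. □

## EC.3. Proof of Proposition 5

In the late case we first choose a launch date. Since $\sum_{k\ge R}R/k^2\le2$, some late period $t^\circ\le t^*$ has $\rho_{t^\circ}\ge VR/(8k_{t^\circ}^2)$. With $d=t^*-t^\circ$,
$$B_{t^\circ}\ge\ell_0(1+d/R)^{-2},\qquad f_{t^\circ}\le\ell_0.\tag{EC.3}$$

### EC.3.1. Coasting

Launch to the period $t$ in (Coast), with $c=\infty$. Then $z_{t'}\ge\theta\alpha^{t'-t}B_t$ for all $t'\ge t$, whatever is served. In each such period take the share $\bar x_{t'}$, and serve the multiple of it with spend $\theta\min\{\rho_{t'},\alpha^{t'-t}B_t\}$. This strategy is light and earns at least $\theta\delta V$.

### EC.3.2. Holding

Let $\hat Y=Y/r(Y)$. Note that (Hold) implies $\beta>0$.

**Lemma 1.** *If $0<\mu\le z_t\le\bar\ell$, then $\mu\hat Y$ remains affordable when it is served in every period from $t$ on.*

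*Proof.* Let $\Phi(z)=\alpha z+\Gamma(\mu\hat Y,z)$. Then $\Phi\ge\mu$ on $[\mu,\bar\ell]$. The ratio $\Phi(z)/z$ decreases to $\alpha<1$, so $\Phi$ has a fixed point $z^*\ge\mu$.

By (1) and monotonicity of the gain, $\log\Phi$ is 1-Lipschitz in $\log z$. Hence $[\mu,(z^*)^2/\mu]$ is invariant. Any $z\in(z^*,\bar\ell]$ is mapped into $[\mu,z]$. The budget therefore never falls below $\mu$. □

*Late case.* Put $\mu_t=\ell_0(1+1/(4R))^{-(t^*-t)^+}$. Since $1+1/(4R)\ge e^{1/(5R)}$, inequality (EC.3) gives $\mu_{t^\circ}\lesssim B_{t^\circ}$. Launch to $t^\circ$ with $c=\bar\ell$. Then $\theta'\mu_{t^\circ}\le z_{t^\circ}\le\bar\ell$, where $\theta'=\theta\min\{1,B_{t^\circ}/\mu_{t^\circ}\}\gtrsim\theta$.

For $t^\circ\le t<t^*$, serve $\theta'\mu_t\hat Y$ up to $\bar\ell$. Self-financing preserves $\theta'\mu_t\le z_t\le\bar\ell$. From $t^*$, serve $\theta'\ell_0\hat Y$ for $\lceil R/4\rceil$ periods, as Lemma 1 permits.

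*Early case.* Serve $\bar\theta\ell_0\hat Y$ for $\lceil R/4\rceil$ consecutive periods, and nothing before them. If $[t^*,\bar t]$ has at least that many periods, start at $t^*$, so that the floor covers the spend. Otherwise start at $\bar t$, where $z_{\bar t}=\bar\ell$, and apply Lemma 1.

In both cases the expected revenue is $\gtrsim\ell_0R=\delta V$. The shares needed after the launch are $\mu_t\hat Y$, and only in periods with $k_t\ge R/2$. They are light because
$$\mu_t\hat Y\le\frac{2X(R)}R\,e^{-(k_t-R)^+/(5R)}\lesssim\frac{X(2k_t)}{k_t}.$$

### EC.3.3. Tracking

Modify each plan from $t^*$ on. Keep its opening run, discard the gain in the last period of that run, and allocate nothing afterwards. Extend budgets beyond the horizon by pure decay. Primes denote the modified plan.

We have $B'_{t^*}=B_{t^*}$. For $t^*\le t\le t'$, we have $b'_{t'}\le4b'_t$ and hence $B'_{t'}\le4B'_t$. Let $V'=\sum_{t\ge t^*}\rho'_t\ge V/16$.

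**Case 1: $\alpha\ge a$.** Launch to $t^*$ with $c=\infty$, and then take shares $\bar x'_t$. Apply (EC.1) to the modified plan. Choose $y_t$ with
$$\tilde{\mathbb E}x'_t\le y_t\le\bar x'_t,\qquad\rho'_t/2\le r(y_t)\le B'_t.$$
This is possible because $r(\tilde{\mathbb E}x'_t)\le B'_t$ and $\rho'_t/2\le B'_t$. Serve $\theta y_t$.

We claim that $z_t\ge\theta B'_t$ throughout. On $S$ we have $b'_t>B'_{t+1}/4\ge aB'_t/4$. If $z_t\le aB'_t/4$, the gain is thus at least $\theta\tilde{\mathbb E}g'_t$, and (EC.1) gives the claim at $t+1$. Otherwise $z_{t+1}\ge a^2B'_t/4\ge\theta B'_{t+1}$. The revenue is at least $\theta V'/2$.

**Case 2: $\alpha<a$.** Call $t\in[t^*,\bar t]$ *good* if $B'_t\ge\bar\ell/2$, the bundle $\bar x'_t$ is not self-financing, and $B'_{t+2}\ge B'_t/64$. We first show that good periods carry at least $V'/2$. Recall that (Coast) and (Hold) fail.

Periods violating the first condition exist only in the late case and carry at most $R\ell_0=\delta V$. Periods violating the second also carry at most $\delta V$.

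For the third, put $\hat B_t=\alpha^{t-t^*}B_{t^*}$. The bundle $\sum_{t\ge t^*}\bar x'_t$ is not self-financing, so the expected total gain from $t^*$ on is at most $2V'$. Hence $B'_t\le\hat B_t+2V'$. Periods with $B'_t<2\hat B_t$ carry at most $4\delta V$, since (Coast) fails.

The other violators have $B'_t\le4V'$. Each also has $B'_{t'}<B'_t/16$ for all $t'\ge t+2$. The first six carry at most $12\delta V$, and the rest at most $V'/100$ by a geometric sum. The total loss is at most $18\delta V+V'/100<V'/2$.

Now run the launch for the modified plan, with target $T+1$ and $c=\infty$. For $t\ge t^*$, both kinds of step have $B'_{t+1}/16\le e_t\le2B'_t$. It follows that $c_t\ge B'_{t+1}/16$. In a good period, $c_t\ge2^{-12}B'_t$, and (EC.2) gives
$$z_t\ge\theta_tB'_t,\qquad\alpha z_t\le2^{-11}B'_t,\qquad c_{t+1}\ge2^{-10}B'_t.$$
The bundle $w=2^{-14}\theta_t\bar x'_t$ is affordable. By (1),
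$$\Gamma(w,z_t)\le2^{-14}\Gamma(\bar x'_t,B'_t)\le2^{-13}\Gamma(\bar x'_t,\bar\ell)\le2^{-12}\rho'_t\le2^{-11}B'_t.$$
So serving $w$ alone respects the ceiling $c_{t+1}$.

Let $y$ be what the launch would allocate. If $r(y)\ge r(w)$, allocate $y$. Otherwise allocate $\xi y+(1-\xi r(y)/r(w))w$ for the largest $\xi\in[0,1]$ that respects the ceiling. Its spend is $r(w)$. Either $\xi=1$ or the ceiling is reached, so (EC.2) persists.

This needs an extra share $\bar x'_t$, and it earns $\gtrsim\rho'_t$ in expectation in each good period.

### EC.3.4. Pulsing

We are in the late case. Fix an eligible pulse $[\tau+1,e]$ of value $v$. Write
$$\varepsilon=b_\tau<\ell_0,\qquad h=b_{\tau+1}\ge128\ell_0,\qquad M=e-\tau,\qquad Z=\sum_{t=\tau}^ex_t.$$
Let $x\le x_\tau$ be the multiple of $x_\tau$ with $\Gamma(x,\varepsilon)=h-\alpha\varepsilon$. By (1), for $\kappa\in(0,1]$,
$$\kappa\varepsilon\le z\le\varepsilon\ \Rightarrow\ \alpha z+\Gamma(\kappa x,z)\ge\kappa h,\qquad z\le2h\ \Rightarrow\ \Gamma(x,z)\ge\varepsilon/4.\tag{EC.4}$$
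Define the *readiness* of a budget $z$ as $\zeta=\min\{1,z/\varepsilon\}$. The next two lemmas restore readiness and convert it into revenue. In both, $\zeta$ and $\zeta'$ denote the initial and final readiness.

**Lemma 2 (Reset).** *Suppose $z\le2h$. Over $\nu$ periods, request $(2/3)^ix$ in the $i$-th period from the end. One can finish with budget at most $\max\{\varepsilon,\alpha^\nu z\}$ and with $\mathbb E[1/\zeta']\le2^{-\nu}\mathbb E[1/\zeta]+O(1)$.*

*Proof.* Let $\lambda_i$ be the yield. At current readiness $\zeta$, serve $\min\{\zeta,\lambda_i(2/3)^i\}x$ up to $\varepsilon$. By (EC.4), the next readiness is at least $\min\{2\zeta,\lambda_i(2/3)^i/4\}$. Iterating gives $1/\zeta'\le2^{-\nu}/\zeta+8\sum_i(3/4)^i/\lambda_i$. □

**Lemma 3 (Harvest).** *There is a fixed pattern of requests, spanning at most $M/8+2$ periods and with total over all periods $\lesssim Z$, that has the following property. From a budget at most $\varepsilon$, it earns expected revenue $\gtrsim v/\mathbb E[1/\zeta]$. It finishes with budget at most $2h$ and with $\mathbb E[1/\zeta']\le2^{13}\mathbb E[1/\zeta]+O(1)$.*

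*Proof.* The first period is a *jump*. Request $x$, with yield $\lambda$, and put $\kappa=\min\{\zeta,\lambda\}$. Serve $\kappa x$ up to a height $h'\in[\varepsilon,h]$ specified below. By (EC.4), the budget lands in $[\kappa h',h']$.

*Averaging a stretch.* The *body* of a retained stretch is the whole stretch if $\alpha\ge a$. If $\alpha<a$, it omits the last period, called the *exit*. Put $\chi=a/2$ in the first case and $\chi=1/2$ in the second.

For a body with $D\ge1$ periods and level $\ell$, let $y=D^{-1}\sum_t(\ell/b_t)x_t$. Then $y\le s$ and $r(y)\le\ell$, and $Dr(y)$ is at least one eighth of the body's revenue. The product of $b_{t+1}/b_t$ over the body is at least $\chi$. By the AM–GM inequality,
$$\alpha+\frac{\Gamma(y,\ell)}\ell\ge\frac1D\sum_t\frac{b_{t+1}}{b_t}\ge\chi^{1/D}.$$
Let $G$ be the smaller of the left side and one, so that $G^D\ge\chi$. Then
$$\psi\ell\le z\le\ell\ \Rightarrow\ \alpha z+\Gamma(\psi y,z)\ge G\psi\ell.\tag{EC.5}$$
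Call the body *usable* if $y$ is not self-financing. By eligibility, the other bodies carry at most $8v/100$.

**Case 1: usable bodies carry at least $v/4$.** This always holds when $\alpha\ge a$. Classify the usable bodies by the index of their stretch modulo 14, and by $\lfloor64(t-\tau-1)/M\rfloor$, where $t$ is their first period. Keep the class with the most revenue, which is $\gtrsim v$. Number its members $i=1,2,\dots$ in order. Then $\ell_{i+1}\le2^{-14}\ell_i$, and their first periods differ by less than $M/64$.

Take $h'=\ell_1$ and process the members in turn. Member $i$ makes a single request for $y_i$, with yield $\lambda_i$, covering all periods in which it is served. Put $\theta_0=\kappa/2$ and
$$\theta_i=\min\{\bar\theta,\lambda_i,2\theta_{i-1}\}.$$
Then $\mathbb E[1/\theta_i]\le\mathbb E[1/\zeta]+O(1)$ for all $i\ge1$. Serve $\theta_iG_i^ly_i$ for $l=0,\dots,\lceil D_i/16\rceil-1$. This earns $\gtrsim\theta_i$ times the body's revenue.

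It remains to show that the budget is at least $\theta_iG_i^l\ell_i$ after $l$ of these periods. This holds for $i=1$ and $l=0$.

*Suppose $\alpha\ge a$.* The bound propagates by (EC.5) if $z\le\ell_i$, and by $\alpha z\ge a\ell_i$ otherwise. Member $i$ ends with $z\ge\theta_i\chi\ell_i\ge2\theta_i\ell_{i+1}$, so the next member can start at once.

By (1) and usability, each gain is at most $\Gamma(y_i,\ell_i)\le(\beta+1/(4R))\ell_1$. There are at most $R$ such periods, so the budget stays below $2\ell_1\le h$.

*Suppose $\alpha<a$.* We also maintain $z\le\ell_i$ at the start of member $i$. If $z\ge\psi\ell_i\ge64\psi\ell_0$ and $\psi\le1/64$, then (1) and usability give
$$\Gamma(\psi y_i,z)\le\Gamma(y_i/64,\ell_0)\le\ell_i/32.$$
The budget is thus at most $\ell_i/16$ after each sale, and (EC.5) applies throughout.

To pass to the next member, let $\nu\ge0$ be the least integer with $\alpha^{\nu+1}\ell_i\le16\ell_{i+1}$. Then $\alpha^\nu\ell_i\ge16\ell_{i+1}$. For one more period, serve $(\theta_i/2)y_i$ up to $\alpha^{-\nu}\ell_{i+1}$. Then serve nothing for $\nu$ periods. The resulting budget is at most $\ell_{i+1}$ and at least
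$$\min\{\ell_{i+1},\ \alpha^\nu\theta_i\ell_i/4\}\ge\theta_{i+1}\ell_{i+1}.$$
The plan's budget decays no faster than at rate $\alpha$, so $\nu+1$ is at most the gap between the first periods of the two members.

For either range of $\alpha$, each member but the last takes at most twice that gap. Including the jump, the pattern spans at most $1+M/32+\lceil M/16\rceil\le M/8+2$ periods. The last member ends with $z\ge\theta_i(a/2)\varepsilon$, which gives the bound on $\zeta'$.

**Case 2: usable bodies carry less than $v/4$.** Now $\alpha<a$. Put $\hat h_t=\alpha^{t-\tau-1}h$. The retained stretches form an initial segment of the pulse, and their total allocation is not self-financing. Hence $b_t\le\hat h_t+2v$ on them.

Exits with $b_t\ge2\hat h_t$ therefore have level at most $4v$. Since levels halve, all but the first eight of these exits together carry at most $v/4$. Exits whose bundle is self-financing carry at most $v/100$. Discard both groups.

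The remaining exits carry at least $0.4v$. So either one of them carries $\gtrsim v$, or those with $b_t<2\hat h_t$ do. Keep that one exit or, respectively, the most valuable eighth of the latter group, rounded up. Call the kept periods $t_1<\dots<t_I$, and put $w_i=x_{t_i}/4$. In both cases,
$$r(w_i)\le\alpha^{i-1}h,\qquad\alpha^{i-1}h\ge\ell_0.$$

Take $h'=h$. In the next $I$ periods, request $w_1/2,\dots,w_{I-1}/2$ and finally $(w_I+x)/2$. Serve the multiple $\psi_i=\min\{\kappa,\lambda_i\}$ of the $i$-th request. It is affordable because the budget is at least $\kappa\alpha^{i-1}h$.

By (1), its gain is at most $\Gamma((w_i+x)/2,\ell_0)\le3h/2$, so the budget stays below $2h$. By (EC.4), the last gain is at least $\psi_I\varepsilon/8$. The claims follow. □

**Scheduling.** Let $L$ be the least integer with $L\ge M$ and $\alpha^Lh\le\varepsilon$. For a realized plan, let $R'=k_{\tau_1}$, where $\tau_1$ is the value of $\tau$ for its first eligible pulse.

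Consider an eligible pulse that is neither the first nor the last. Let $e^-$ be the end of the previous one. Then $\alpha^{e-\tau}h\le b_{e+1}<\ell_0$ and $\varepsilon\ge\alpha^{\tau-e^-}\ell_0$. Hence $L\le e-e^-$. Summing over the plan's eligible pulses,
$$\sum\min\{1,L/R'\}\le3.$$
For each of them put $P=17L$ and
$$(H,N,\Delta)=\begin{cases}(R',\ \lfloor R'/(8P)\rfloor,\ P)&\text{if }P\le R'/8,\\(k_\tau,\ 1,\ \lfloor k_\tau/8\rfloor)&\text{otherwise.}\end{cases}$$
Then $8\le k_\tau\le H\le R$ and $H/16\le N\Delta\le H/8$. Also $1/N\le272\min\{1,L/R'\}$, so $\sum1/N\le816$.

The strategy is as follows.

1. Draw a plan. Select at most one eligible pulse, each with probability $1/(816N)$. If none is selected, serve nothing.
2. Draw $U$ uniformly from $\{0,\dots,\Delta-1\}$ and put $t_J=T-H+1+\lceil H/8\rceil+U$.
3. With fresh draws, launch to $t^\circ$ with $c=\min\{h,\varepsilon\alpha^{t^\circ-t_J}\}$. Then reset until $t_J$.
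4. Start $N$ harvests at $t_J,t_J+P,\dots$, and reset between consecutive harvests.

All activity lies in periods with $k_t\ge H-H/4-M/8-1\ge H/2$.

**Revenue.** We first check that $f_{t_J}\le\varepsilon$. If $P\le R'/8$, this holds because $f_{\tau_1}<\ell_0\le h$ and $t_J\ge\tau_1+L$. Otherwise it holds because $t_J\ge\tau$. Together with (EC.3), this gives $c\ge f_{t^\circ}$, so the launch is valid.

Since $c\ge\varepsilon$, the launch leaves readiness at least $\theta(1+d)^{-2}$ by (EC.3). The first reset lasts at least $d$ periods. By Lemma 2, it ends with $z\le\varepsilon$ and $\mathbb E[1/\zeta]=O(1)$.

A harvest lasts at most $3L$ periods, so each later reset lasts at least $14L$. Since $\alpha^{2L}\cdot2h\le\varepsilon$, every harvest starts with $z\le\varepsilon$. By Lemmas 2 and 3, one cycle replaces $\mathbb E[1/\zeta]$ by at most half of it plus $O(1)$.

Each harvest therefore earns $\gtrsim v$ in expectation. The factor $N$ cancels against the selection probability. By (Pulse), the expected revenue is $\gtrsim V$.

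**Load.** Given the selected pulse, any fixed period is the start of a harvest with probability at most $1/\Delta$. Relative to that start, the requests of the harvest and its preceding reset are bounded by a fixed pattern with total $\lesssim Z$. If $k_t>H$, only reset requests with $i\ge k_t-H$ can fall in period $t$.

Including its selection probability, the pulse thus contributes to period $t$ a load
$$\lesssim\frac Z{N\Delta}\Big(\frac23\Big)^{(k_t-H)^+}\lesssim\frac Z{k_t}.$$
It contributes only if $H\le2k_t$, in which case $Z$ comes from the last $2k_t$ periods. Distinct pulses of a plan use disjoint periods. Summing over pulses and averaging over plans gives $\lesssim X(2k_t)/k_t$. Adding the load of the launch proves (2) and completes the proof of Proposition 5. □

## EC.4. Proofs from Section 5

*Proof of Theorem 2.* We use the theorem of Zuckerman (2007): for every $\epsilon>0$, it is NP-hard to approximate the chromatic number of an $m$-vertex graph within $m^{1-\epsilon}$.

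We may take $\eta<\gamma$ rational. Put $\vartheta=1-\gamma+\eta/3$ and $B=\lfloor3/(\eta\vartheta)\rfloor+1$.

*The instance.* Given a graph and an integer $k\le m$, create one customer per vertex. The horizon consists of $k$ blocks followed by a final period $T$. Each block has one period for every $B$-clique and then a closing period. Since $B$ is constant, $T$ is polynomial.

Let $\omega=\min\{\vartheta/2,\eta/(3T)\}$. A premium product has supply $1$, price $\omega$ and value $2\omega$. An ordinary product has supply $m$, price $1$ and value $2-\gamma$. Assumption 2(ii) holds.

Each customer has a status, ordered *out* < *in* < *done*, and starts *in*. In a period whose clique contains her, *in* becomes *out* if $q<\vartheta$. In a closing period, *in* becomes *done* and *out* becomes *in*. There are no other changes.

Encode the pairs (period $t<T$, status) as distinct budget levels in $[\vartheta\omega,\omega]$, in lexicographic order. The update $\phi_j$ advances the period and changes the status as described. From period $T-1$, it gives budget $1$ if the new status is *done* and $\vartheta$ otherwise. It maps the levels $\vartheta$ and $1$ to $1$. Any other budget is first rounded up to the next level.

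The update is nondecreasing in both arguments, and $\phi_j(b,q)\ge b$. If $q\ge\vartheta$, then $\phi_j^t(b,q)=\phi_j^t(b,1)$. If $q<\vartheta$, the two budgets lie either both in $[\vartheta\omega,\omega]$ or both in $\{\vartheta,1\}$. Their ratio is then at least $\vartheta>q$. So Assumption 2(i) holds.

*Colorings give revenue.* Suppose the graph is $k$-colorable. In block $i$, spend on premium the whole budget of the clique's member of color $i$, if there is one. All customers become *done*, so $J^*\ge m$.

*Revenue gives colorings.* Before period $T$, we have $U^*(b)=b$. A customer who receives $y$ units of premium has $q\le1-\gamma+y/\vartheta$. Thus $q\ge\vartheta$ requires $y>1/B$. The customers who become *done* in any one block therefore contain no $B$-clique.

Total revenue is at most $mT\omega+\vartheta m$ plus the number of *done* customers. A solution earning $(1-\gamma+\eta)m$ thus identifies at least $\eta m/(3k)$ vertices with no $B$-clique.

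The standard Ramsey argument finds an independent set of size $\Omega((m/k)^{1/B})$ among them in polynomial time. One recurses into a large neighborhood if there is one, and chooses greedily otherwise. Here the implied constants depend on $\gamma$ and $\eta$.

Try every $k$, remove the largest independent set found, and repeat. This colors a graph of chromatic number $\chi$ with $O(\chi^{1/B}m^{1-1/B})$ colors. By Zuckerman's theorem, P = NP. □

*Proof of Proposition 6.* Håstad (2001) shows that, for every $\epsilon>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $7/8+\epsilon$ fraction of the clauses can be satisfied. Each clause has three distinct variables.

Take such a formula with $M$ clauses. Put $Q=M^2$, $\omega=Q^{-2}$, $H=Q^{-3}$ and $L=Q^{-6}$. Make $Q^4$ copies of the formula. Each variable of each copy is a customer with initial budget $L/Q$. The products are listed below. Unlisted prices and utilities are zero.

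| Product | Supply | Price | Utility per unit |
|---|---|---|---|
| Clause, for a variable negated in it | 1 | $L/M$ | $\omega$ |
| The same clause, for a variable unnegated in it | (same unit) | $H/M$ | $Q\omega$ |
| One private product per customer | 1 | $0$ | $4H$ |
| First product common to all copies | 1 | $0$ | $1$ |
| Second product common to all copies | 1 | $Q^2L$ | $Q$ |
| Filler, common to all copies | $m$ | $1$ | $0$ |

The benchmark $U^*(b)$ exceeds $1+Q\min\{1,b/(Q^2L)\}$ by an amount between $0$ and $O(1/M)$.

*Satisfiable formulas.* In period 1, use the private products to set $b_2=H$ for true variables and $b_2=L$ for false ones. In period 2, give each clause to a variable that satisfies it. Each clause adds $(1-o(1))\omega/2$ to the period-3 budgets, which are then spent on filler. Each copy earns at least $(1-o(1))M\omega/2$.

*Arbitrary policies.* A customer spends at most $b_1+b_2+b_3\le2b_1+q_1+q_2/2$. Call her true if $b_2\ge Q^2L$, and false otherwise.

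Each of the following contributes $O(\omega M/Q)$ to this bound: her initial budget, her private product, clause products in period 1, and clause products in period 2 whose literal she does not satisfy. For the last item, a true customer has $U^*(b_2)\ge Q$. A false customer obtains utility at most $b_2Q\omega M/H$ from those products, while $U^*(b_2)\ge b_2/(QL)$.

These terms total $O(\omega)$ per copy. The common products contribute $O(Q)$ over all copies together. A satisfied clause contributes at most $\omega/2$ through the customers who satisfy it.

If at most a $7/8+\epsilon$ fraction of the clauses can be satisfied, the average copy therefore earns at most $(7/8+\epsilon+o(1))M\omega/2$. Taking $\epsilon<\eta$ completes the proof. □
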